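# Subproblem-Tree Calibration Revisited: A Short Proof of Block Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Many message passing algorithms for MAP inference perform block coordinate descent (BCD) on a dual bound. Wang & Koller (2013) unified several of them in subproblem-tree calibration (STC), which is an exact BCD step on any tree of subproblems in any dual decomposition. Such results are usually proved by finding the output potentials and checking a consistency condition on them. In this paper we prove the STC theorem without finding the output. The key fact is that a max-marginal lies between the potential and its maximum. The proof (a) covers both variants of STC and all allocation weights, and (b) also gives the characterization of dual-optimality, the stepwise monotonicity and the allocation formula of the original paper.

## 1. Introduction

Finding a most probable assignment of a Markov random field (MRF) is a basic and NP-hard inference task. A common approach splits the model into tractable subproblems and lowers the sum of their maxima by passing messages.

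MPLP (Globerson & Jaakkola, 2007), max-sum diffusion (MSD) (Werner, 2007) and TRW-S (Kolmogorov, 2006) minimize this sum over small blocks of messages. Meltzer et al. (2009) explained them through agreement of max-marginals. Sontag & Jaakkola (2009) treated spanning trees of pairwise models. Wang & Koller (2013) allowed any tree of subproblems. Their main theorem says that STC, which makes an upstream and a downstream pass, enforces *weak max-consistency*, and that this condition is equivalent to optimality on the block. We write WK-$n$ for their Proposition $n$.

We observe that the potentials produced by the downstream pass never need to be described. The dual has a lower bound that messages on the tree cannot change. The upstream pass reaches this bound, and a two-line inequality shows that no later step can raise the dual. The resulting proof has the following properties:

1. It has full strength. The decomposition, tree, root and weights are arbitrary, and one argument handles the sequential and parallel variants.
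2. It is self-contained. It uses no LP duality and no max-marginals of the whole tree, and it follows no maximizer through the downstream pass.
3. It yields the allocation formula as the equality case of the same inequality.

The lower bound and the analysis of the upstream pass are classical, and the inequality has precedents for stars. Sec. 4 gives the credits. All proofs are in the Appendix, where **A.1 and A.2 are the entire proof of the main theorem.**

## 2. Background

### 2.1. MAP inference and dual decomposition

All variables have finite nonempty domains, and all potentials are real-valued. A *dual decomposition* writes the MAP objective as $\Theta(x)=\sum_{c\in\mathcal C}\Theta^c(x|_c)$. Each subproblem $c$ has its own copy $x^c$ of the variables in its scope. Its maximum, and its *max-marginal* on a subset $\varphi$ of its scope, are

$$h_c=\max_{x^c}\Theta^c(x^c),\qquad M^c_\varphi(y)=\max_{x^c:\ x^c_\varphi=y}\Theta^c(x^c).$$

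Unless stated otherwise, both refer to the current potentials. The dual objective $\sum_{c\in\mathcal C}h_c$ is an upper bound on the MAP value.

### 2.2. Subproblem trees and the STC algorithm

A *subproblem tree* $\mathcal T$ is a tree on some of the subproblems. Each edge $(c,c',\varphi)$ is labeled by a set $\varphi$ of variables common to $c$ and $c'$. No running intersection property is assumed.

To *move* a function $m(x_\varphi)$ from $c$ to $c'$ is to subtract it from $\Theta^c$ and add it to $\Theta^{c'}$. Changing the block of messages $\mathcal B^{\mathcal T}$ means making arbitrary moves along the edges of $\mathcal T$. Below, $\varphi$ is always the label of the edge in use.

**Algorithm 1** (STC; Wang & Koller, 2013). The input is a tree $\mathcal T$ with root $r$, and weights $a_c\ge0$ that sum to $1$.

- *Upstream pass.* Visit the non-root nodes, children before parents. Node $c$ moves $M^c_\varphi$ to its parent.
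- *Downstream pass.* Let $w_c$ be the total weight of the subtree rooted at $c$. Visit the nodes, parents before children. Node $p$ moves $(w_c/w_p)\,M^p_\varphi$ to each child $c$ in turn.
  - In **P-STC**, the max-marginals of $p$ are all computed before its first move, and $w_p$ stays fixed.
  - In **S-STC**, they are recomputed for each move, and $w_p\leftarrow w_p-w_c$ after the move to $c$.

If $w_p=0$, then $w_c=0$ too, and we read the ratio as $0$.

## 3. The Transfer Argument

### 3.1. Max-consistency and dual-optimality on trees

Fix $\mathcal T$. Assignments $\{x^c\}$ *agree*, written $\{x^c\}\sim\mathcal T$, if $x^c_\varphi=x^{c'}_\varphi$ on every edge of $\mathcal T$. Put

$$D=\sum_{c\in\mathcal T}h_c,\qquad P=\max_{\{x^c\}\sim\mathcal T}\ \sum_{c\in\mathcal T}\Theta^c(x^c).$$

Moves on $\mathcal T$ affect the dual objective only through $D$. The following notions are Wang & Koller's.

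**Definition 1.** The potentials are *dual-optimal on $\mathcal T$* if no change of $\mathcal B^{\mathcal T}$ lowers $D$. They are *weakly max-consistent on $\mathcal T$* if $D=P$.

### 3.2. Transfers

Both passes of both variants are built from one operation.

**Definition 2** (Transfer). Let $c_1,\dots,c_k$ be distinct neighbors of $p$, with edge labels $\varphi_1,\dots,\varphi_k$. Let $\lambda_j\ge0$ and $\lambda=\sum_j\lambda_j\le1$. A *transfer* moves $\lambda_jM^p_{\varphi_j}$ from $p$ to $c_j$ for each $j$, with all max-marginals computed beforehand.

An upstream move is a transfer with $k=\lambda=1$. Each downstream move of S-STC is a transfer, and so is each node's batch of downstream moves in P-STC. In both cases $\lambda\le1$, because $w_p$ is at least the sum of $w_c$ over the children being served.

**Proposition 1** (Transfer inequality). *If primes denote values after a transfer, then*

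$$h'_p\le(1-\lambda)\,h_p,\qquad h'_{c_j}\le h_{c_j}+\lambda_jh_p. \tag{1}$$

*Hence $D'\le D$. If $D'=D$, every inequality in (1) is an equality.*

That is, the receivers together gain at most what the sender loses.

### 3.3. The main theorem

**Proposition 2** (Main theorem; Wang & Koller, 2013). *For every dual decomposition, rooted subproblem tree and choice of allocation weights, and for both P-STC and S-STC:*

*(a) The minimum of $D$ over $\mathcal B^{\mathcal T}$ is $P$. So dual-optimality on $\mathcal T$ is equivalent to weak max-consistency on $\mathcal T$.*

*(b) We have $D=P$ after the upstream pass and after every single downstream move. So STC enforces weak max-consistency and is an exact BCD step.*

*(c) At termination, $h_c=a_cP$ for every $c\in\mathcal T$.*

Part (a) contains the equivalence in WK-1. Parts (a) and (b) give WK-6 and WK-14, and part (c) is WK-13. Under repeated STC steps on any sequence of trees, the dual objective is therefore nonincreasing. It is bounded below by the MAP value, so it converges.

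Nothing in the rest of this section is needed for Proposition 2.

### 3.4. Dual-optimality without assignments

If one only wants to know that STC is an exact BCD step, even $P$ can be dropped. Write $\Theta^\delta$ for the potentials obtained from $\Theta$ by a change $\delta$ of the block.

**Proposition 3** (Forgetting). *The output of STC does not depend on the initial messages in $\mathcal B^{\mathcal T}$. Hence, for every $\delta$,*

$$D(\mathrm{STC}(\Theta))=D(\mathrm{STC}(\Theta^\delta))\le D(\Theta^\delta).$$

Intuitively, a descent method that reaches the same point from every start in a block has found the minimum of that block. This route uses no assignment and no consistency condition.

### 3.5. Relation to existing methods

The remaining implications of WK-1 concern two stronger conditions. *Strong max-consistency* means $M^c_\varphi=M^{c'}_\varphi$ on every edge of $\mathcal T$.

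The second condition applies to a *Bethe tree*, in which each edge joins a factor $f$ to a unary subproblem $i$ in its scope. Let $N\ge1$ be the number of unary nodes, and let $N_i^f$ count those on $i$'s side of the edge $(f,i)$. Let $\mu_c(x^c)$ be the maximum defining $P$, taken with $x^c$ held fixed. *MPLP max-consistency* means

$$\Theta^i=\frac{\mu_i}{N},\qquad \Theta^f=\mu_f-\sum_{i\text{ adjacent to }f}\frac{N_i^f}{N}\,\mu_i .$$

**Proposition 4.** *Each of these two conditions implies weak max-consistency.*

The unification claims WK-7 to WK-10 follow from two explicit formulas.

**Proposition 5** (Special cases). *In this statement, $\Theta^c$ and $M^c_\varphi$ refer to the input.*

*(a) Suppose all edges of $\mathcal T$ have the same label $\varphi$, and let $S=\sum_{c\in\mathcal T}M^c_\varphi$. Both variants replace $\Theta^c$ by $\Theta^c-M^c_\varphi+a_cS$, whose max-marginal is $a_cS$.*

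*(b) Suppose $\mathcal T$ is the star rooted at a factor $f$ whose leaves are its $n$ unary subproblems, with $a_f=0$ and $a_i=1/n$. Let $F=\Theta^f+\sum_i\Theta^i$, and let $F_i$ be its max-marginal on $i$. P-STC outputs $F_i/n$ at $i$ and $F-\sum_iF_i/n$ at $f$.*

With uniform weights, (a) averages the max-marginals and so enforces strong max-consistency. This is the TRW-S averaging step when $\mathcal T$ consists of all tree subproblems containing $\varphi$. It is the MSD step when $\mathcal T$ is a single edge $(f,i)$. The update in (b) is the MPLP step.

### 3.6. Fixed points

Wang & Koller's condition *WTA2* asks that every subproblem tree have agreeing maximizers, which means $D=P$ on every tree. By Proposition 2, it holds exactly when no single STC step lowers the dual objective. This proves the assertions of WK-11 about the objective.

WK-11 also asserts that STC preserves WTA2, and WK-12 equates WTA2 with *weak tree agreement* (WTA). WTA asks for a nonempty set of maximizers of each subproblem such that, across every possible edge $(c,c',\varphi)$, each member of either set agrees with some member of the other. These two side claims fail as stated.

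**Proposition 6** (Counterexample). *There is a decomposition on three binary variables that satisfies WTA2 but not WTA, and in which one STC step destroys WTA2.*

## 4. Comparison with Earlier Proofs

**[Comparison Setup]** We compare proofs by what they must construct and verify. Wang & Koller's proofs are in a supplement that was not available to us. We therefore make no line-by-line comparison with it, and we cannot rule out overlap.

**[Proofs Compared]** Meltzer et al. (2009, Lemma 4) use the lower bound $P$ and attain it by extending a maximizer along the tree. Our Step 1 in A.2 and the first half of Proposition 4 follow that argument. It assumes strong max-consistency, which STC need not produce. Sontag & Jaakkola (2009) express the updated potentials through max-marginals of the whole tree, for pairwise models. Tourani et al. (2020) characterize optimality on pairwise trees through modular minorants. They also note that a dynamic programming pass reaches the block optimum, and our Step 2 is the textbook backtracking proof of this fact.

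Block optimality for stars is shown by Sontag et al. (2011) and Kolmogorov (2015, Propositions 1 and 2). Bounding a factor by its max-marginals, as we do for the sender in (1), is familiar from the analysis of MPLP.

The closest general result is that of Swoboda et al. (2017, Lemmas 1 and 2, Theorem 1): weighted combinations of *admissible* messages never worsen the dual. Up to additive constants, a transfer is such a combination. Their result together with dynamic programming is the shortest route to Proposition 2(b) that we can assemble from the literature.

**[Result Analysis]** That route chooses an optimizer of each sender and normalizes the messages to meet a sign condition at it. It then checks that the optimizer survives, proves a monotonicity lemma, and passes to weighted combinations. Its conclusion concerns only the sum $D$, so part (c) needs a further argument.

Here all of those steps are replaced by the two displayed lines of A.1. Since (1) bounds each term of $D$ separately, part (c) reduces to counting weights. Our contribution is this reduction, together with Propositions 3 and 6, which we have not seen stated elsewhere.

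## 5. Conclusion

STC is exact because its first pass reaches an invariant lower bound and transfers cannot leave that bound. The downstream schedule and weights matter only for how the optimal value is shared. The same proof shows that any sequence of transfers on the tree, in any direction, can replace the downstream pass without losing block optimality.

## Appendix

### A.1. Proof of Proposition 1

By definition, $\Theta^p(x)\le M^p_\varphi(x_\varphi)\le h_p$ for all $x$ and $\varphi$. So the new potentials satisfy, pointwise,

$$\Theta^p-\sum_j\lambda_jM^p_{\varphi_j}\ \le\ (1-\lambda)\,\Theta^p\ \le\ (1-\lambda)\,h_p,$$

$$\Theta^{c_j}+\lambda_jM^p_{\varphi_j}\ \le\ h_{c_j}+\lambda_jh_p .$$

This is (1). No other potential changes, so summing gives $D'\le D$, strictly if any inequality in (1) is strict. ∎

### A.2. Proof of Proposition 2

*Step 1: $P$ is an invariant lower bound.* On agreeing assignments, a move subtracts and adds the same number, so it leaves $P$ unchanged. Also $D\ge P$, because $D$ maximizes the same sum without the agreement constraint.

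*Step 2: the upstream pass reaches the bound.* Once $c$ has moved $M^c_\varphi$ to its parent, its max-marginal on $\varphi$ is identically zero, and the pass does not touch $c$ again. Thus $h_c=0$, and every value of $x_\varphi$ extends to an $x^c$ with $\Theta^c(x^c)=0$. After the pass, take a maximizer of $\Theta^r$ and extend it in this way from parents to children. The resulting assignments agree and have total value $h_r=D$. Hence $D\le P$, and Step 1 gives $D=P$. This proves (a).

*Step 3: the downstream pass stays there.* The pass is a sequence of transfers. So $D$ cannot rise, by Proposition 1, and it cannot fall, by Step 1. This also holds midway through a batch of P-STC, since an initial part of a transfer is itself a transfer. This proves (b).

*Step 4: allocation.* Since $D$ stays constant, (1) holds with equality throughout the downstream pass. Initially $h_r=P=w_rP$, and all other maxima are zero. Suppose $h_p=w_pP$ before a transfer from $p$. Then each child $c$ served goes from $h_c=0$ to $h_c=w_cP$, even if $w_p=0$, and $h_p$ drops by the total of these amounts. In S-STC, the update of $w_p$ restores $h_p=w_pP$ for the next transfer.

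By induction, and in terms of the initial weights, each node $p$ begins its turn with $w_pP$ and gives $w_cP$ to each child $c$. It keeps $(w_p-\sum_cw_c)P=a_pP$. This proves (c). ∎

### A.3. Proof of Proposition 3

By changing one edge at a time, we may assume that $\delta(x_\varphi)$ is added to a node $c$ and subtracted from its parent $p$. Run STC on $\Theta$ and on $\Theta^\delta$ with the same schedule. Before $c$'s upstream move, neither $c$ nor $p$ has sent anything, so the two runs make identical moves.

At that move, the max-marginal of $c$ in the second run is larger by $\delta$. The move therefore returns $\delta$ to $p$, and the two runs coincide from then on. The stated inequality follows from Proposition 1, since STC consists of transfers. ∎

### A.4. Proof of Proposition 4

Under strong max-consistency, adjacent nodes $p$ and $c$ have $h_p=h_c$. If $x^p$ maximizes $\Theta^p$, then $M^c_\varphi(x^p_\varphi)=M^p_\varphi(x^p_\varphi)=h_c$. So $x^p_\varphi$ extends to a maximizer of $\Theta^c$. Extending from the root gives agreeing maximizers, and $D=P$.

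Under MPLP max-consistency, note that $\mu_f(x^f)\le\mu_i(x^f_i)\le P$ on every edge, and that $\sum_iN_i^f=N$ for every $f$. Hence $\Theta^f\le0$ and $\Theta^i\le P/N$. Summing the maxima gives $D\le P$, so $D=P$. ∎

### A.5. Proof of Proposition 5

(a) Every move is a function of $x_\varphi$, and adding such a function to a potential adds it to the max-marginal. So the upstream pass leaves max-marginal $S$ at the root and $0$ elsewhere. For each $y$, the count in Step 4 then applies with $M^c_\varphi(y)$ in place of $h_c$ and $S(y)$ in place of $P$. The final max-marginal of $c$ is therefore $a_cS$. The total change of $\Theta^c$ is a function of $x_\varphi$, so it equals the change of the max-marginal.

(b) A unary potential is its own max-marginal. So the upstream pass leaves $F$ at $f$ and zero at the leaves. The downstream pass moves $F_i/n$ to each leaf $i$. ∎

### A.6. Proof of Proposition 6

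Take $x_1,x_2,x_3\in\{0,1\}$ and three subproblems with potentials

$$A(x_1,x_2)=\mathbf 1[x_1=x_2],\qquad B(x_2,x_3)=\mathbf 1[x_2=x_3],\qquad C(x_1,x_3)=\mathbf 1[x_1=1,\ x_3=0].$$

The possible edges form a triangle with labels $x_1,x_2,x_3$, so every subproblem tree omits at least one of them. The only maximizer of $C$ is $(1,0)$. The following maximizers complete it to an agreeing family, which proves WTA2.

| Omitted edge | Maximizer of $A$ | Maximizer of $B$ |
|---|---|---|
| $x_1$ | $(0,0)$ | $(0,0)$ |
| $x_2$ | $(1,1)$ | $(0,0)$ |
| $x_3$ | $(1,1)$ | $(1,1)$ |

In WTA, agreement with $C$ forces the set for $A$ to be $\{(1,1)\}$ and the set for $B$ to be $\{(0,0)\}$. These disagree on $x_2$, so WTA fails.

Now apply STC with equal weights to the edge between $A$ and $C$. By Proposition 5(a), the new potentials are $A-\frac12(1-x_1)$ and $C+\frac12(1-x_1)$. Their unique maximizers are $(1,1)$ and $(1,0)$. On the path $A$–$B$–$C$, agreement forces $B$ to take $(x_2,x_3)=(1,0)$, which does not maximize $B$. So WTA2 no longer holds. ∎
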